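\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[The price of a shared auxiliary point]{The price of a shared auxiliary point for systems of bilinear equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parallel algorithm for $N$ equilibrium problems may evaluate each bifunction at its own auxiliary point, or all of them at one shared point. We determine the cost of sharing for consistent unconstrained systems with skew-symmetric affine operators in unrestricted dimension. After $T$ rounds with $m\le N$ points per round, the best worst-case residual of a deterministic method has exact order $\sqrt{\min\{N/m,T\}}/T$, and a hybrid algorithm attains it. With randomization the order is $\sqrt{1+\min\{N/m^2,T/m\}}/T$, where the upper bound assumes $T\ge\ln^2(N/m)$. Thus, for $N\ge T$, one shared point lowers the optimal rate from $1/T$ to $1/\sqrt T$, whatever cuts, step sizes or memory are used.
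\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $f_1,\dots,f_N$ be bifunctions on $C\times C$. A common solution of the corresponding equilibrium problems is a point $x^*\in C$ with
\begin{equation}\label{csep}
f_i(x^*,y)\ge0\qquad\text{for all } y\in C,\ i=1,\dots,N.
\end{equation}
This model covers common solutions of variational inequalities \cite{CGRS} and common saddle points. Building on the work of Popov \cite{Popov} and of Malitsky and Semenov \cite{MS}, Hieu \cite{Hieu} proposed two parallel hybrid algorithms for \eqref{csep}. The first keeps an auxiliary point for each bifunction:
\begin{equation}\label{private}
\begin{cases}
y^i_{n+1}=\argmin_{y\in C}\{\lambda f_i(y^i_n,y)+\frac12\|x_n-y\|^2\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{cases}
\end{equation}
where $C_n\cap Q_n$ is an intersection of $N+1$ halfspaces. The second, offered as the practical version, uses two halfspaces and a single auxiliary point:
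\begin{equation}\label{shared}
\begin{cases}
y^i_{n+1}=\argmin_{y\in C}\{\lambda f_i(\bar y_n,y)+\frac12\|x_n-y\|^2\},\\
\bar y_{n+1}=\text{the point $y^i_{n+1}$ farthest from } x_n,\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{cases}
\end{equation}
Both solve $N$ programs per iteration, but they collect different information: in \eqref{shared} all bifunctions have the same first argument. We ask what this sharing costs when the rest of the algorithm is designed in the best possible way.

We answer the question for $C=H$ and $f_i(x,y)=\ip{A_ix}{y-x}$, where each $A_i$ is affine with a skew-symmetric linear part of norm at most $L$. This class includes the problem of finding a common saddle point of $N$ unconstrained bilinear games. We assume that a common solution lies within distance $R$ of $x_0$, and we measure accuracy by the residual
$$r(x)=\max_{1\le i\le N}\|A_ix\|.$$
An \emph{$m$-point method} chooses $m$ auxiliary points $p$ in each round and learns all the functions $f_i(p,\cdot)$. Nothing else is restricted. Thus \eqref{private} is an $N$-point method, while \eqref{shared} and the sequential algorithm in the last remark of \cite{Hieu} are one-point methods. For integers $1\le m\le N$ and $T\ge1$, put
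\begin{equation}\label{par}
\tau=T+1,\qquad \Lambda=\min\{N/m,\tau\}.
\end{equation}
Let $\mathcal E^{\rm det}$ and $\mathcal E^{\rm ran}$ be the smallest worst-case (expected) residuals of deterministic and randomized $m$-point methods after $T$ rounds, with no bound on the dimension. Theorems \ref{t1}--\ref{t4} show that
\begin{gather}
\frac{LR}{15\tau}\sqrt\Lambda\ \le\ \mathcal E^{\rm det}\ \le\ \frac{5LR}{\tau}\sqrt\Lambda,\label{maindet}\\
\frac{LR}{310\tau}\sqrt{1+\frac\Lambda m}\ \le\ \mathcal E^{\rm ran}\ \le\ \frac{264LR}{\tau}\left(\sqrt{1+\frac\Lambda m}+\frac{\ln(N/m)}{\sqrt\tau}\right).\label{mainran}
\end{gather}
The two sides of \eqref{mainran} have the same order when $\tau\ge\ln^2(N/m)$.

In particular, for a small $\varepsilon>0$, residual $\varepsilon LR$ takes order $1/\varepsilon$ rounds with $N$ points. With one point it takes order $\min\{\sqrt N/\varepsilon,1/\varepsilon^2\}$ rounds, with or without randomization. To have the rate $O(LR/T)$ as $T\to\infty$ with a constant independent of $N$, order $N$ points are necessary and sufficient for deterministic methods, and order $\sqrt N$ points for randomized ones. Under an error bound, the gap between one point and $N$ points also holds for the distance to the solution set (Corollary \ref{c1}).

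For a single operator the order $LR/T$ is classical \cite{Nem,YR}, and sharp randomized lower bounds for one linear system were recently obtained in \cite{DEM,Sh}. Results on distributed saddle point problems such as \cite{BSG} concern the average of the operators. The average does not determine the common solutions, as $A_2=-A_1$ shows. Closer to our problem, Kornowski and Shamir \cite{KS} separate one-sided from two-sided oracles for matrix games. Their weaker oracle returns a matrix-vector product and one row, whereas in our model even a single point is multiplied by all $N$ matrices and all their transposes. The factor $\sqrt N$ is familiar from finite sums, both in the lower bounds of Woodworth and Srebro \cite{WS} and as a critical batch size \cite{AZ}. There a query returns one component. The usual device of placing independent hard problems in orthogonal blocks of variables fails in our model, since one shared point can then carry a separate query for each block. We know of no earlier bounds that describe the dependence on $m$.

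Our lower bounds use a resisting oracle built from rank-one terms, as in \cite{KS}, and the step-by-step exposure of a Gaussian matrix, as in \cite{BHSW,SER}. The new ingredient is Lemma \ref{central}, which shows that superposing queries for different problems gains only a constant factor. Our algorithms use Haugazeau's hybrid step \cite{Hau,SS}. They combine it with averaging, as level methods do \cite{Lan}, and with Blackwell's approachability argument \cite{Bl}. The randomized one also samples constraints with multiplicative weights, following Clarkson \cite{Cl}. No convergence theorem of \cite{Hieu} is used.

\section{Preliminaries}

We first fix the class of problems and the class of methods.

\begin{definition}
A \emph{skew system} consists of operators $A_ix=S_ix+q_i$ on $H$, $i=1,\dots,N$, such that $S_i^*=-S_i$, $\|S_i\|\le L$, and the set $F$ of common zeros is nonempty with $\dist(x_0,F)\le R$. It has \emph{condition number at most $\kappa$} if $L\dist(x,F)\le\kappa\,r(x)$ for all $x\in H$.
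\end{definition}

The bifunctions $f_i(x,y)=\ip{A_ix}{y-x}$ of a skew system are monotone and Lipschitz-type continuous with constants $c_1=c_2=L/2$. In finite dimension they satisfy all the assumptions (A1)--(A4) of \cite{Hieu}. The solution set of \eqref{csep} is $F$, and the program in \eqref{private} or \eqref{shared} with auxiliary point $p$ has the solution $x_n-\lambda A_ip$.

\begin{definition}
An \emph{$m$-point method with $T$ rounds} is given $H,x_0,N,L,R$. In each round it selects at most $m$ points $p\in H$ and receives $A_1p,\dots,A_Np$ for each of them. It then returns a point $\hat x\in H$. The selected points and $\hat x$ are arbitrary measurable functions of the answers from earlier rounds. For a \emph{randomized} method they may also depend on an independent random seed.
\end{definition}

The quantities $\mathcal E^{\rm det}$ and $\mathcal E^{\rm ran}$ are the infima, over such methods, of the supremum of $\E\,r(\hat x)$ over all finite-dimensional skew systems. By translation and scaling they are proportional to $LR$. In the lower bounds we may therefore take $x_0=0$ and any convenient $L$ and $R$.

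For $s\in H$ define
$$H_i(s)=\{z\in H:\ip{s}{A_iz}\le0\}.$$
This set contains $F$ and is either a halfspace or $H$. By skew-symmetry,
$$\ip{s}{A_iz}=\ip{s}{A_ix_0}-\ip{A_i(x_0+s)-A_ix_0}{z-x_0}.$$
Hence, once the vectors $A_ix_0$ are known, any $m$ sets of this form can be computed in one round.

We need two standard facts.

\begin{lemma}\label{proj}
Let $\Omega\subset H$ be nonempty, closed and convex, and let $x=P_\Omega(x_0)$. For all $z\in\Omega$,
$$\ip{x_0-x}{z-x}\le0\qquad\text{and}\qquad\|z-x\|^2\le\|z-x_0\|^2-\|x-x_0\|^2.$$
\end{lemma}

\begin{lemma}\label{gauss}
Let $G$ be a $d\times D$ matrix, $d<D$, with independent $\mathcal N(0,1/D)$ entries, and let $\gamma=\sqrt{d/D}$.
\begin{itemize}
\item[i.] {\rm\cite[Theorem II.13]{DS}} For $t>0$, all $d$ singular values of $G$ lie in $[1-\gamma-t,1+\gamma+t]$ with probability at least $1-2e^{-Dt^2/2}$.
\item[ii.] If $b$ is a coordinate vector, the squared norm of the shortest solution of $Gu=b$ has the law of $D/\chi^2_{D-d+1}$.
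\end{itemize}
\end{lemma}

Part ii holds because $\ip{b}{(GG^\top)^{-1}b}$ is the reciprocal of the squared distance from one row of $G$ to the span of the others.

\section{Convergence analysis}

In this section $H$ is any real Hilbert space, $\{A_i\}$ is a skew system and $K=\lceil N/m\rceil$. The iteration numbers are divided into \emph{epochs} $\{0,\dots,K-1\}$, $\{K,\dots,2K-1\}$, and so on. We write
$$Q_n=\{z\in H:\ip{x_0-x_n}{z-x_n}\le0\},\qquad \Delta_n=\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$

\begin{algorithm}\label{a1}
\textbf{Initialization.} Set $n=0$ and $s^i=0$ for all $i$.

\noindent\textbf{Step 1.} Evaluate all $A_ix_n$, choose $j$ with $\|A_jx_n\|=r(x_n)$, and compute $H_j(A_jx_n)$.

\noindent\textbf{Step 2.} If $K$ divides $n+1$, set $s^i=\sum_{k=0}^nA_ix_k$ and compute $H_i(s^i)$ for all $i$.

\noindent\textbf{Step 3.} Compute $x_{n+1}=P_{C_n\cap Q_n}(x_0)$, where $C_n=H_j(A_jx_n)\cap\bigcap_{i=1}^NH_i(s^i)$. Increase $n$ by one and return to Step 1.
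\end{algorithm}

Step 1 takes two rounds, and Step 2 takes $K$ rounds per completed epoch. So $n$ iterations take at most $3n$ rounds with $m$ points each. The next lemma serves for both of our algorithms.

\begin{lemma}\label{hyb}
Let $x_{n+1}=P_{C_n\cap Q_n}(x_0)$, where the $C_n$ are closed convex sets containing $F$.
\begin{itemize}
\item[i.] For all $n$ we have $F\subset Q_n$, $\|x_n-x_0\|\le\dist(x_0,F)$ and $\|x_{n+1}-x_n\|^2\le\Delta_n$. In particular, $\sum_n\Delta_n\le R^2$.
\item[ii.] If $C_n\subset H_j(A_jx_n)$ and $\|A_jx_n\|=r(x_n)$, then $r(x_n)\le L\sqrt{\Delta_n}$.
\end{itemize}
\end{lemma}

\begin{proof}
i. We have $Q_0=H$. If $F\subset Q_n$, then $x_{n+1}$ is well defined and Lemma \ref{proj} gives $F\subset Q_{n+1}$. The two inequalities follow from the same lemma, since $x_n=P_{Q_n}(x_0)$ and $x_{n+1}\in Q_n$.

ii. Since $\ip{A_jx_n}{A_jx_{n+1}}\le0$,
\[r(x_n)^2\le\ip{A_jx_n}{A_jx_n-A_jx_{n+1}}\le r(x_n)L\|x_{n+1}-x_n\|.\qedhere\]
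\end{proof}

\begin{theorem}\label{t1}
For every skew system, the sequence $\{x_n\}$ of Algorithm \ref{a1} converges strongly to $P_F(x_0)$, and the averages $\bar x_n=(x_0+\dots+x_n)/(n+1)$ satisfy
$$r(\bar x_n)\le\frac{LR\sqrt{\min\{K,n+1\}}}{n+1}.$$
In particular, the upper bound in \eqref{maindet} holds.
\end{theorem}

\begin{proof}
Lemma \ref{hyb} gives $\sum_kr(x_k)^2\le L^2R^2$. The $A_i$ are continuous and affine, so every weak cluster point of $\{x_n\}$ lies in $F$. Since $\|x_n-x_0\|\le\dist(x_0,F)$, the only such point is $P_F(x_0)$, and $\|x_n-x_0\|\to\|P_F(x_0)-x_0\|$. Strong convergence follows.

Fix $i$ and split $\{0,\dots,n\}$ into epochs $J$, the last possibly incomplete. Put $P^i_J=\sum_{k\in J}A_ix_k$. Each $x_k$ with $k\in J$ lies in $H_i(s)$, where $s$ is the sum of the vectors $P^i_{J'}$ over the earlier epochs $J'$. Hence $\ip{s}{P^i_J}\le0$, and by induction
\begin{equation}\label{pyth}
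\Big\|\sum_JP^i_J\Big\|^2\le\sum_J\|P^i_J\|^2.
\end{equation}
The left side equals $(n+1)^2\|A_i\bar x_n\|^2$. By the Cauchy--Schwarz inequality, the right side is at most $\min\{K,n+1\}\sum_kr(x_k)^2$. This proves the estimate. For $n=\lfloor T/3\rfloor$ we have $n+1\ge\tau/3$ and $\min\{K,n+1\}\le2\Lambda$, and the last claim follows from $3\sqrt2<5$.
\end{proof}

The factor $\sqrt K$ appears because the residuals of one operator may point in the same direction throughout an epoch. The next algorithm reduces this effect by sampling additional cuts. We write $\hat p=p/\|p\|$, with $\hat0=0$, and $t_+=\max\{t,0\}$.

\begin{algorithm}\label{a2}
\textbf{Initialization.} Fix $M\ge1$ and put $\rho=3LR/\sqrt M$. For all $i$, set the vectors $s^i,p^i$ and the numbers $Y^i$ to zero. Perform the following steps for $n=0,\dots,M-1$.

\noindent\textbf{Step 1.} Evaluate all $A_ix_n$ and choose $j$ with $\|A_jx_n\|=r(x_n)$. Let $I$ consist of $m$ indices with the largest $Y^i$, and compute
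$$\Omega_0=Q_n\cap H_j(A_jx_n)\cap\bigcap_{i=1}^NH_i(s^i)\cap\bigcap_{i\in I}H_i(p^i).$$

\noindent\textbf{Step 2.} Draw $i_1,\dots,i_m$ independently from the distribution $\pi_i\propto\exp(Y^i/\rho)$. Put $\Omega_k=\Omega_{k-1}\cap H_{i_k}(p^{i_k})$ for $1\le k\le m$ and $z_k=P_{\Omega_k}(x_0)$ for $0\le k\le m$. Set $x_{n+1}=z_m$, and set $y_n=z_k$ for an independent uniform $k\in\{0,\dots,m-1\}$.

\noindent\textbf{Step 3.} Evaluate all $A_iy_n$ and put $\delta^i_n=\ip{\hat p^i}{A_iy_n}_+$. If $r(y_n)\le\rho$, \emph{accept} $y_n$: for all $i$, add $\delta_n^i$ to $Y^i$ and add $A_iy_n$ to $p^i$.

\noindent\textbf{Step 4.} If $K$ divides $n+1$, then for all $i$ add $p^i$ to $s^i$, compute $H_i(s^i)$, and reset $p^i$ and $Y^i$ to zero.

\noindent\textbf{Output.} Return the average $\hat x$ of the accepted points.
\end{algorithm}

Steps 1--3 take five rounds, so the algorithm takes at most $6M$ rounds in all.

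\begin{theorem}\label{t2}
For every skew system, Algorithm \ref{a2} with $T\ge6$ and $M=\lfloor T/6\rfloor$ satisfies
$$\E\,r(\hat x)\le\frac{264LR}{\tau}\left(\sqrt{1+\frac\Lambda m}+\frac{\ln(N/m)}{\sqrt\tau}\right).$$
For $T<6$ the same bound holds with $\hat x=x_0$.
\end{theorem}

\begin{proof}
The last claim follows from $r(x_0)\le LR$. Let $T\ge6$, so that $M\ge\tau/12$. Lemma \ref{hyb} applies to $\{x_n\}$. Since $Q_n\supset\Omega_0\supset\dots\supset\Omega_m$, Lemma \ref{proj} gives
\begin{equation}\label{nested}
\|y_n-x_n\|^2\le\Delta_n,\qquad\sum_{k=1}^m\|z_k-z_{k-1}\|^2\le\Delta_n.
\end{equation}
Hence $r(y_n)\le2L\sqrt{\Delta_n}$ and $\sum_nr(y_n)^2\le4L^2R^2$. By the choice of $\rho$, at least $M/2$ points are accepted.

Put $\mu_n=\sum_i\pi_i\delta_n^i$, where $\pi$ is the distribution used in iteration $n$. Let $\E_n$ denote expectation conditional on the earlier iterations. The index $i_k$ is conditionally independent of $z_{k-1}$, and $z_k\in H_{i_k}(p^{i_k})$. Therefore
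$$\E_n\mu_n^2\le\E_n\sum_i\pi_i(\delta^i_n)^2=\frac1m\sum_{k=1}^m\E_n\ip{\hat p^{i_k}}{A_{i_k}z_{k-1}}_+^2\le\frac{L^2}m\sum_{k=1}^m\E_n\|z_k-z_{k-1}\|^2.$$
Together with \eqref{nested}, this yields
\begin{equation}\label{mu}
\E\sum_n\mu_n^2\le L^2R^2/m.
\end{equation}

Consider an epoch $J$ and put $Z=\sum_i\exp(Y^i/\rho)$, which initially equals $N$. At an acceptance we have $0\le\delta_n^i\le\rho$. Since $e^t\le1+2t$ on $[0,1]$, the acceptance multiplies $Z$ by at most $1+2\mu_n/\rho$. Thus $Z\le N\exp(2\sum_{n\in J}\mu_n/\rho)$ throughout the epoch. Moreover, $\delta_n^i=0$ for $i\in I$. So, just before $Y^i$ increases, we have $i\notin I$ and hence $m\exp(Y^i/\rho)\le Z$. It follows that throughout the epoch
$$Y^i\le\rho\Big(1+\ln\frac Nm\Big)+2\sum_{n\in J}\mu_n.$$
At an acceptance we also have $\|p^i+A_iy_n\|^2\le(\|p^i\|+\delta^i_n)^2+\rho^2$. By induction, $\|p^i\|\le Y^i+\rho\sqrt k$ after $k$ acceptances in the epoch.

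Let $P_J^i$ be the sum of $A_iy_n$ over the accepted points of $J$. We have shown that
$$\|P^i_J\|\le\rho\sqrt{|J|}+\rho\Big(1+\ln\frac Nm\Big)+2\sum_{n\in J}\mu_n.$$
Since $y_n\in H_i(s^i)$, inequality \eqref{pyth} holds again. There are $\lceil M/K\rceil\le1+Mm/N$ epochs, each of length at most $2\Lambda$. Minkowski's inequality gives
$$\frac M2\,r(\hat x)\le\rho\sqrt M+\rho\Big(1+\sqrt{\frac{Mm}N}\Big)\Big(1+\ln\frac Nm\Big)+2\Big(2\Lambda\sum_n\mu_n^2\Big)^{1/2}.$$
Take expectations and use \eqref{mu} and the inequality $1+\ln t\le\frac43\sqrt t$. We obtain
$$\E\,r(\hat x)\le\frac{24LR}\tau\Big(10+3\sqrt{\frac\Lambda m}+\frac{11\ln(N/m)}{\sqrt\tau}\Big),$$
and it remains to note that $10+3\sqrt t\le11\sqrt{1+t}$.
\end{proof}

\begin{remark}
Both algorithms evaluate each operator at most once per round, as \eqref{private} and \eqref{shared} do. The lower bounds below allow all $mN$ evaluations.
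\end{remark}

\section{Lower bounds}

Our examples come from the bilinear games $\ip{B_iu-b_i}{w}$ on a product $H=U\times W$ of Euclidean spaces:
\begin{equation}\label{game}
A_i(u,w)=(B_i^\top w,\ b_i-B_iu),\qquad x_0=0.
\end{equation}
The linear part of $A_i$ is skew-symmetric and has norm $\|B_i\|$. If $B_iz=b_i$ for all $i$, then $(z,0)\in F$.

Both lower bounds rest on the following lemma. In its applications the $v_j$ are the directions queried in $W$, and the $g_k$ are the new directions disclosed by one of the games. The number $h$ measures the share of the queries spent on that game, and the vector $\xi$ certifies that its residual is still large.

\begin{lemma}\label{central}
Let $\{1,\dots,n\}$ be divided into consecutive intervals $I_1,\dots,I_T$. Let $v_1,\dots,v_n$ be pairwise orthogonal vectors of norm $0$ or $1$, and let $g_0,\dots,g_n$ be orthonormal. Assume that
\begin{equation}\label{causal}
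\ip{v_j}{g_k}=0\qquad\text{whenever } j\in I_t,\ k\in I_{t'},\ t\le t'.
\end{equation}
For $0<\gamma\le1$ define
$$a_0=1,\qquad a_j=\frac1\gamma\sum_{k<j}\ip{v_j}{g_k}a_k,\qquad\xi=\sum_{k=0}^na_kg_k,\qquad h=\sum_{j=1}^n\sum_{k=0}^n\ip{v_j}{g_k}^2.$$
\begin{itemize}
\item[i.] We have $\ip{\xi}{g_0}=1$ and $\ip{\xi}{v_j-\gamma g_j}=0$ for $1\le j\le n$.
\item[ii.] If $\gamma=1$, then $\sum_{j\in I_t}a_j^2\le1$ for every $t$.
\item[iii.] If $\ell\ge\min\{2T+1,\,10+40h\}$ and $\gamma^2\ge\ell/(\ell+1)$, then $\|\xi\|^2\le\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
i. Put $\xi_p=\sum_{k\le p}a_kg_k$. By \eqref{causal}, $\ip{\xi_p}{v_j}=\gamma a_j$ for $1\le j\le p$. Take $p=n$.

ii. Bessel's inequality gives
\begin{equation}\label{leak}
\sum_{j>p}\ip{\xi_p}{v_j}^2\le\|\xi_p\|^2-\gamma^2(\|\xi_p\|^2-1)=\gamma^2+(1-\gamma^2)\|\xi_p\|^2.
\end{equation}
If $p=\min I_t-1$, then $\ip{\xi_p}{v_j}=\gamma a_j$ for all $j\in I_t$, again by \eqref{causal}. The claim follows.

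iii. The right side of \eqref{leak} is at most $2\gamma^2$ as long as $\|\xi_p\|^2\le\ell$. If $\ell\ge2T+1$, induction on $t$ shows that each $I_t$ adds at most $2$ to the squared norm. Hence $\|\xi\|^2\le2T+1$.

Now let $\ell\ge10+40h$, and suppose that there is a first index $n'$ with $\|\xi_{n'}\|^2>\ell$. For $1\le j\le n'$ we have $\gamma a_j=\ip{\xi_{j-1}}{v_j}$, so $a_j^2\le2$. For an interval $J=\{p+1,\dots,p'\}\subset\{1,\dots,n'\}$, put
$$\alpha_J=\Big(\sum_{j\in J}a_j^2\Big)^{1/2},\qquad h_J=\sum_{j,k\in J}\ip{v_j}{g_k}^2.$$
For $j\in J$ we have $\gamma a_j=\ip{\xi_p}{v_j}+\sum_{k\in J}\ip{v_j}{g_k}a_k$. Taking Euclidean norms over $j\in J$ gives
$$\gamma\alpha_J\le\gamma\sqrt2+\sqrt{h_J}\,\alpha_J.$$
Thus $\alpha_J^2\ge8$ implies $h_J\ge\gamma^2/4$. Going from left to right, cut $\{1,\dots,n'\}$ into intervals with $8\le\alpha_J^2<10$ and a remainder with $\alpha_J^2<8$. There are at most $4h/\gamma^2$ intervals of the first kind. Hence
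$$\|\xi_{n'}\|^2<9+40h/\gamma^2\le9+40h+40h/\ell\le\ell,$$
a contradiction.
\end{proof}

In the deterministic construction, each round moves one common solution by a single unit vector, however many games are queried in that round.

\begin{theorem}\label{t3}
For every deterministic $m$-point method with $T$ rounds there is a skew system of the form \eqref{game}, with $\dim U=\dim W=(N+3)(mT+1)$, on which
$$r(\hat x)\ge\frac{LR}{15\tau}\sqrt\Lambda.$$
\end{theorem}

\begin{proof}
Take $L=2$ and $R=\sqrt\tau$. Choose orthonormal vectors $b_1,\dots,b_N\in W$, and put $g_{i,0}=b_i$ and $I_t=\{m(t-1)+1,\dots,mt\}$. When the method has selected the points $(u,w)$ of round $t$, we make the following choices, for which the stated dimension leaves enough room.
\begin{itemize}
\item[(a)] Choose $v_j$, $j\in I_t$, so that $v_1,\dots,v_{mt}$ are orthonormal and their span $V_t$ contains all components $w$ selected so far.
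\item[(b)] Choose orthonormal vectors $g_{i,j}$, $1\le i\le N$, $j\in I_t$, orthogonal to $V_t$ and to all earlier vectors $g_{i',k}$. For each $i$, Lemma \ref{central} with $\gamma=1$ now defines numbers $a_{i,j}$, $j\in I_t$, with $\sum_{j\in I_t}a_{i,j}^2\le1$.
\item[(c)] Choose an $(m+1)$-dimensional subspace $U_t\subset U$ orthogonal to $U_1,\dots,U_{t-1}$ and to all components $u$ selected so far. Fix a unit vector $z_t\in U_t$.
\item[(d)] For each $i$, choose orthonormal vectors $e_{i,j}\in U_t$, $j\in I_t$, with $\ip{e_{i,j}}{z_t}=a_{i,j}$. To do so, complete $(a_{i,j})_{j\in I_t}$ to a unit vector of $\R^{m+1}$ and take an orthonormal basis of $U_t$ in which $z_t$ has these coordinates.
\end{itemize}
We answer the round according to \eqref{game}, with the matrices
$$B_i^{(t)}=\sum_{j=1}^{mt}(v_j-g_{i,j})e_{i,j}^\top.$$

Let $\hat x=(\hat u,\hat w)$ be the output. Choose a unit vector $z_{T+1}$ orthogonal to $\hat u$, to all $U_t$ and to all selected components $u$. Put
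$$\xi_i=\sum_{k=0}^{mT}a_{i,k}g_{i,k},\qquad\eta_i=\xi_i-\sum_{j=1}^{mT}a_{i,j}v_j,\qquad B_i=B_i^{(T)}+\eta_iz_{T+1}^\top.$$
By Lemma \ref{central}.i, $\ip{\xi_i}{v_j}=a_{i,j}$. Hence $\eta_i\perp V_T$ and $\|\eta_i\|^2=\|\xi_i\|^2-\sum_{j\ge1}a_{i,j}^2=1$.

We check that the $B_i$ define a skew system consistent with our answers. Each rank-one term of $B_i-B_i^{(t)}$ has its left factor orthogonal to $V_t$ and its right factor orthogonal to the components $u$ of round $t$. So $B_i$ and $B_i^{(t)}$ give the same answers in round $t$. Next,
$$B_i=\Big(\sum_{j\ge1}v_je_{i,j}^\top+\eta_iz_{T+1}^\top\Big)-\sum_{j\ge1}g_{i,j}e_{i,j}^\top$$
is a difference of two partial isometries, so $\|B_i\|\le2$. Finally, the vector $z=z_1+\dots+z_{T+1}$ has norm $\sqrt\tau$, and for every $i$
$$B_iz=\sum_{j\ge1}a_{i,j}(v_j-g_{i,j})+\eta_i=b_i.$$

Let $h_i=\sum_{j,k}\ip{v_j}{g_{i,k}}^2$. The whole family $\{g_{i,k}\}$ is orthonormal, so $\sum_ih_i\le mT$. Choose $i$ with $h_i\le mT/N$. By Lemma \ref{central}.iii,
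$$\|\xi_i\|^2\le10+40mT/N\le50\tau/\Lambda.$$
Since $B_i\hat u=B_i^{(T)}\hat u$, Lemma \ref{central}.i gives $\ip{\xi_i}{b_i-B_i\hat u}=1$. Therefore
\[r(\hat x)\ge\frac1{\|\xi_i\|}\ge\sqrt{\frac\Lambda{50\tau}}=\frac{LR\sqrt\Lambda}{\sqrt{200}\,\tau}\ge\frac{LR\sqrt\Lambda}{15\tau}.\qedhere\]
\end{proof}

Against a randomized method the system must be fixed in advance. We show that Gaussian matrices produce the configuration of Lemma \ref{central} up to a vanishing error.

\begin{theorem}\label{t4}
Put $\psi=\sqrt{1+\Lambda/m}\,/(310\tau)$. For every randomized $m$-point method with $T$ rounds there is a finite-dimensional skew system of the form \eqref{game}, with condition number at most $1/\psi$, on which $\E\,r(\hat x)\ge\psi LR$.
\end{theorem}

\begin{proof}
Fix integers $1\le\nu\le N$ and $\ell\ge\min\{2T+3,\,10+40mT/\nu\}$, and put $\beta=6\ell\sqrt\nu$. We shall find a system with condition number at most $\beta$ on which $\E\,r(\hat x)\ge LR/\beta$. This is enough. Indeed, the choice $\nu=1$, $\ell=3\tau$ gives $\beta=18\tau$, while $\nu=m\Lambda$, $\ell=\lceil50\tau/\Lambda\rceil$ gives $\beta\le306\tau\sqrt{m/\Lambda}$. Since $18^2+306^2<310^2$, the smaller of these two values is at most $1/\psi$.

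\emph{The random system.} Take $L=2$, $R=\sqrt{2\nu\ell}$ and $\gamma^2=\ell/(\ell+1)$. Let $d\to\infty$ through multiples of $\ell$, with all other parameters fixed, and put $D=d/\gamma^2$. Below, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over methods.

Let $G_1,\dots,G_\nu$ be independent matrices as in Lemma \ref{gauss}, and put $U=(\R^D)^\nu$, $W=\R^d$. For $i\le\nu$, let $B_i(u_1,\dots,u_\nu)=G_iu_i$ and let $b_i$ be the $i$th coordinate vector. For $i>\nu$, put $B_i=0$ and $b_i=0$.

We have $1-\gamma>1/(3\ell)$, $1+\gamma<2$ and $D/(D-d)=\ell+1<2\ell$. By Lemma \ref{gauss}, with probability tending to one, the singular values of all $G_i$ lie in $[1/(3\ell),2]$ and each equation $G_iu_i=b_i$ has a solution of squared norm at most $2\ell$. Call such a system \emph{good}. A good system is a skew system with the chosen $L$ and $R$. Its solution set is $\{(u,0):G_iu_i=b_i,\ i\le\nu\}$, so
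$$\dist(x,F)^2\le9\ell^2\sum_{i\le\nu}\|A_ix\|^2\le9\ell^2\nu\,r(x)^2.$$
Thus its condition number is at most $\beta$.

\emph{Revealing the matrices.} We reveal the seed at the start and the matrices gradually. For each $i\le\nu$ we keep subspaces $V_i\subset\R^d$ and $E_i\subset\R^D$, initially zero, such that $G_i^\top$ is known on $V_i$, $G_i$ is known on $E_i$, and $G_i^\top V_i\subset E_i$.

Round $t\le T$ receives an interval $I_t$ of $2m$ indices, one \emph{left} and one \emph{right} index for each selected point $(u,w)$. The output receives an interval $I_{T+1}$ consisting of one right index. At the start of a round, choose unit vectors $v_j$ for its left indices so that all the unit vectors $v_j$ chosen so far are orthonormal and their span contains the selected components $w$. For right indices put $v_j=0$. Then, for each $j\in I_t$ in order and each $i\le\nu$, do the following.
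\begin{itemize}
\item[(a)] If $j$ is left, reveal $G_i^\top v_j$ and write its projection on $E_i^\perp$ as $\sigma e_{i,j}$, with $\sigma>0$ and $\|e_{i,j}\|=1$. Add $v_j$ to $V_i$.
\item[(b)] If $j$ is right, put $\sigma=1$ and choose a unit vector $e_{i,j}\perp E_i$ such that $E_i+\R e_{i,j}$ contains the block $u_i$ of the corresponding point.
\item[(c)] In both cases, reveal $G_ie_{i,j}$ and then add $e_{i,j}$ to $E_i$.
\end{itemize}
These steps restore the stated properties of $V_i$ and $E_i$, and they determine all answers of the round. In (c), the vector $e_{i,j}$ is orthogonal to $G_i^\top v_k$ for all $k<j$. Hence
$$G_ie_{i,j}=\sigma v_j+\zeta,\qquad\zeta\in V_i^\perp.$$

Conditionally on everything revealed, the blocks $P_{V_i^\perp}G_i|_{E_i^\perp}$ are independent, with independent $\mathcal N(0,1/D)$ entries in orthonormal bases. This follows by induction from rotation invariance, because each revelation discloses one row or one column of one block, in a direction determined by what is already known. The dimensions of $V_i$ and $E_i$ are bounded independently of $d$. Consequently $\sigma=1+o(1)$, and conditionally $\sqrt D\,\zeta$ is a standard Gaussian vector in $V_i^\perp$.

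Put $g_{i,0}=b_i$. In step (c), let $\mathcal K\supset V_i$ be the span of all vectors $v_k$ of the current and earlier rounds and of all vectors $g_{i',k}$ defined so far. Set
$$g_{i,j}=-P_{\mathcal K^\perp}\zeta/\|P_{\mathcal K^\perp}\zeta\|.$$
The space $\mathcal K$ is known before $\zeta$ is revealed and has bounded dimension. Hence $\|P_{\mathcal K}\zeta\|=o(1)$ and $\|P_{\mathcal K^\perp}\zeta\|=\gamma+o(1)$. The number of pairs $(i,j)$ is fixed, so
\begin{equation}\label{approx}
\max_{i,j}\|G_ie_{i,j}-(v_j-\gamma g_{i,j})\|=o(1).
\end{equation}

\emph{The residual.} By construction, the whole family $\{g_{i,k}\}$ is orthonormal and \eqref{causal} holds for each $i$, with $T+1$ intervals. Only $mT$ of the $v_j$ are nonzero, so some $i\le\nu$ satisfies $\sum_{j,k}\ip{v_j}{g_{i,k}}^2\le mT/\nu$. For this $i$, write the block $\hat u_i\in E_i$ of the output as $\sum_jc_je_{i,j}$, and put
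$$q=\sum_jc_j(v_j-\gamma g_{i,j}).$$
Parts i and iii of Lemma \ref{central} give $\|b_i-q\|\ge\ell^{-1/2}$.

To compare $q$ with $G_i\hat u_i$, let $n=2mT+1$ and $X=(\ip{g_{i,k}}{v_j})_{k,j=1}^n$. This matrix is strictly triangular with $\|X\|\le1$, and $(\ip{q}{g_{i,k}})_{k=1}^n=Xc-\gamma c$. The finite Neumann series gives $\|c\|\le n\gamma^{-n}\|q\|$. By \eqref{approx},
$$\|G_i\hat u_i-q\|\le o(1)\|q\|\le o(1)(1+\|b_i-q\|).$$
So, with probability tending to one, the system is good and
$$r(\hat x)\ge\|b_i-G_i\hat u_i\|\ge\frac1{2\sqrt\ell}.$$
This exceeds $LR/\beta=\sqrt2/(3\sqrt\ell)$ by a fixed factor. For large $d$, averaging over the matrices therefore yields a good system on which the expectation of $r(\hat x)$ over the seed is at least $LR/\beta$.
\end{proof}

Theorems \ref{t1}--\ref{t4} prove \eqref{maindet} and \eqref{mainran}. The results of \cite{Hieu} concern convergence in norm, so we also compare $m=1$ and $m=N$ in terms of distance. Say that a method \emph{halves the distance} for a given $\kappa$ if, without using $R$, it achieves $\E\dist(\hat x,F)\le\frac12\dist(x_0,F)$ for every $x_0$ and every finite-dimensional skew system with condition number at most $\kappa$.

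\begin{corollary}\label{c1}
Let $\kappa\ge1$. Up to absolute constant factors, the least number $T\ge1$ of rounds needed to halve the distance is $\kappa$ for $N$-point methods and $\min\{\kappa\sqrt N,\kappa^2\}$ for one-point methods. This holds with or without randomization.
\end{corollary}

\begin{proof}
Let $m\in\{1,N\}$ and $\phi(T)=\sqrt\Lambda/\tau$, with the notation \eqref{par}. For $c>0$, the inequality $\phi(T)\le1/c$ is equivalent to $\tau\ge\min\{c\sqrt{N/m},c^2\}$. By Theorem \ref{t1}, Algorithm \ref{a1} halves the distance when $\phi(T)\le1/(10\kappa)$.

Conversely, suppose that a method halves the distance in $T$ rounds and that $\phi(T)\ge4960/\kappa$. Run it $15$ times, each time from the previous output, and then run Algorithm \ref{a1} for $T$ rounds. On systems with condition number at most $\kappa$, the expected residual is at most $5\cdot2^{-15}LR\phi(T)$. Since $m\in\{1,N\}$, Theorem \ref{t4} for $16T$ rounds has
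$$\psi\ge\phi(16T)/310\ge\phi(T)/4960\ge1/\kappa.$$
It provides such a system with expected residual at least $LR\phi(T)/4960$. This contradicts $5\cdot2^{-15}<1/4960$.
\end{proof}

\begin{remark}
The lower bounds apply to any class that contains the skew systems. For $N\ge m\tau$, the order in Theorem \ref{t3} is sharp even among all pseudomonotone $L$-Lipschitz operators on $H$ with a common zero. To see this, choose $j$ as in Algorithm \ref{a1} and use the standard cut
$$C_n=\{z:\ip{A_jy}{z-y}\le0\}\supset F,\qquad y=x_n-A_jx_n/(2L).$$
Then $\ip{A_jy}{x_n-x_{n+1}}\ge r(x_n)^2/(4L)$ and $\|A_jy\|\le\frac32r(x_n)$, so $r(x_n)\le6L\|x_{n+1}-x_n\|$. Lemma \ref{hyb}.i does not use the form of the operators, and it gives $\min_{k<n}r(x_k)\le6LR/\sqrt n$ after $2n$ one-point rounds.
\end{remark}

\begin{remark}
Theorems \ref{t1} and \ref{t2} use skew-symmetry and $C=H$, and their rates refer to averaged points. We count only rounds, and not the work of projecting onto the halfspaces. We do not know the exact randomized order for general $m$ when $\tau<\ln^2(N/m)$.
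\end{remark}

\end{document}
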